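# Finite-Sample Valid Randomization Tests for Monotone Spillover Effects without Network Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing finite-sample tests of monotone spillover effects either split the network and compare two exposure levels in each part, or compare assignments in pairs and double the $p$-value. We show that the ordinary Fisher randomization test, run on all exposure levels at once, is valid for the monotone null under any design, provided its statistic is a sum of scores with increasing differences. This condition on the scores cannot be weakened. Against any monotone likelihood ratio alternative, one such test is most powerful among all conditionally valid tests that use the same focal outcomes. On regular networks under a Bernoulli design, a multiscale version detects local violations at a nearly optimal rate, whereas split tests can lose a power of the degree. Finally, we address the open problem of testing diminishing returns. No nontrivial test of concavity is both valid and exact under the no-spillover null. We construct a test that is valid for all real outcomes and exact on any prescribed bounded range.

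**Keywords:** causal inference, diminishing returns, interference, monotone spillover, randomization test

## 1 Introduction

When experimental units are linked by a network, treating one of them can change the outcomes of others. Randomization tests detect such spillovers without an outcome model, by conditioning on focal units whose outcomes can be imputed (Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). A natural next question is whether each additional treated neighbor moves the outcome in the same direction.

Huang, Li and Toulis (2025) gave finite-sample valid tests of this monotone hypothesis. They assign a sub-network to each pair of adjacent exposure levels, confine its focal units to those two levels, and combine the resulting $p$-values. Their Theorem 1 covers Bernoulli designs using disjoint modules, and their Theorem 2 covers other designs using biclique decompositions. More recently, Liu, Shaikh and Zhong (2026, Theorem 4.1) tested all levels jointly with the pairwise-imputation method of Zhong (2024).

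Both approaches have a cost. Splitting discards most outcomes and never compares distant levels, while the pairwise $p$-value is multiplied by two. Huang et al. (2025) also leave two questions open: the power of their tests, and a formal test of diminishing returns.

In this paper, we show that a single Fisher test suffices. Theorem 1 proves validity at the nominal level for any design and any number of exposure levels, with no splitting, modules or bicliques. Focal units may share neighbors freely and need only stay in control. Theorem 2 shows that this class contains the most powerful test against every monotone likelihood ratio alternative.

We then turn to the two open questions. Theorem 3 and Proposition 2 quantify the gain in power. On a $d$-regular network with $N$ units, our test detects a rise of order $\log N/\sqrt N$ across the typical exposure range. Split tests need a rise of order $d^{3/4}/\sqrt N$, and tests on uniform modules need $d/\sqrt N$ when neighborhoods are distinct. Theorem 4 shows that Theorem 1 has no analogue for concavity, and Theorem 5 gives a test of concavity that is nevertheless finite-sample valid.

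Our arguments draw on several earlier ideas. The conditioning framework is that of Basse et al. (2019). Validity with two levels is due to Caughey et al. (2023), building on Rosenbaum (2002). Related unbiasedness results in sampling models appear in Lehmann (1966). Our potential function is the one associated with cyclic monotonicity in convex analysis and mechanism design (Rockafellar, 1966; Rochet, 1987). Theorem 2 combines Theorem 1 with the argument of Lehmann and Stein (1949). Multiscale tests of monotonicity were developed for regression models by Dümbgen and Spokoiny (2001). Random rounding of bounded outcomes is used for exact testing by Gossner and Schlag (2013).

Section 2 gives the setup and Section 3 describes the method. Section 4 treats arbitrary designs, Section 5 studies power under a Bernoulli design, and Section 6 considers diminishing returns. Section 7 concludes. All proofs are in Appendix A.

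## 2 Problem Setup

There are $N$ units, and the treatment vector $Z^{\rm obs}\in\{0,1\}^N$ is drawn from a known design $P$. Unit $i$ has fixed real potential outcomes $Y_i(z)$, and we observe $Y^{\rm obs}=Y(Z^{\rm obs})$. The following assumption, as in Huang et al. (2025), is in force throughout.

**Assumption 1 (Treatment exposure).** There are known maps $w_i:\{0,1\}^N\to\mathcal W=\{0,1,\dots,K\}$, with $K\ge1$, and functions $y_i$ such that $Y_i(z)=y_i(z_i,w_i(z))$.

We call $(y_i)_{i\le N}$ the *schedule*. The leading example is the count exposure $w_i(z)=\sum_{j\in\mathcal N_i}z_j$, where $\mathcal N_i$ is the neighborhood of $i$ in a simple undirected network.

### 2.1 Null hypotheses on spillover effects

The monotone null is

$$H_0:\quad y_i(0,0)\ge y_i(0,1)\ge\dots\ge y_i(0,K)\quad\text{for all } i.$$

We write $\widetilde H_0$ for the no-spillover null, in which all of these are equalities. Neither hypothesis restricts the treated outcomes $y_i(1,\cdot)$.

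A test is a function of the data with values in $[0,1]$, read as a probability of rejection. Fix $\alpha\in(0,1)$. A test is *valid* for a hypothesis if it rejects with probability at most $\alpha$ under every schedule satisfying it. It is *exact* if that probability always equals $\alpha$.

## 3 Overview of Main Method

The method has three steps.

**Step 1: Keeping focal units in control.** Draw a finitely valued variable $\mathcal C$ from a known law $m(\cdot\mid Z^{\rm obs})$ that does not involve outcomes. Let $P_{\mathcal C}(z)\propto m(\mathcal C\mid z)P(z)$ be the conditional design. We require $\mathcal C$ to determine a focal set $\mathcal U$ whose members are untreated with $P_{\mathcal C}$-probability one. Their exposures are unrestricted.

**Example 1 (Ineligible units).** If some units can never be treated, take them as $\mathcal U$ and do not condition at all. In the Medellín experiment analyzed by Huang et al. (2025), this covers 36,088 of the 37,055 streets. Only draws from the true design are needed, so their Bernoulli approximation can be dropped.

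**Example 2 (Frozen units).** Choose a set $R$ independently of $Z^{\rm obs}$, and let $\mathcal C=(R,Z^{\rm obs}_{R^c})$. Any untreated units outside $R$ may be focal. Under Bernoulli or complete randomization, $P_{\mathcal C}$ is a design of the same type on $R$.

**Example 3 (Saturation designs).** Sample a prespecified number of untreated units uniformly from each cluster. Liu et al. (2026, Section 3.2) observe that the law of this sample does not depend on the cluster's saturation. Given the focal set, all saturation labels can therefore be permuted across clusters.

**Step 2: Trend statistics.** The statistic is taken from the following class.

**Definition 1 (Trend statistic).** A score $g:\mathcal W\times\mathbb R\to\mathbb R$ has *increasing differences* if $x\mapsto g(k+1,x)-g(k,x)$ is non-decreasing for each $k<K$. A *trend statistic* is

$$t(z,x)=\sum_{i\in\mathcal U}g_i\big(w_i(z),x_i\big),$$

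where each $g_i$ has increasing differences. The scores may depend on $\mathcal C$ and on covariates.

For example, $g_i(w,x)=a_i(w)b_i(x)$ qualifies whenever $a_i$ and $b_i$ are non-decreasing. The simplest choice is $g_i(w,x)=w(x-c_i)$, where $c_i$ is a pre-treatment prediction of the outcome.

**Step 3: A single randomization test.** Redraw the treatment from $P_{\mathcal C}$ while holding the outcomes at their observed values.

With two levels, the usual validity proof shows that $t(z',Y(z))\ge t(z',Y(z'))$. This fails with three levels, because a unit at the middle level under $z'$ may have been observed at either a higher or a lower level. We replace it by an inequality between differences.

**Lemma 1 (Potential function).** *Fix $\mathcal C$, a trend statistic $t$, and a schedule satisfying $H_0$. There is a function $\Phi$ such that, for all $z,z'$ in the support of $P_{\mathcal C}$,*

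$$t(z',Y(z))-t(z,Y(z))\ \ge\ \Phi(z')-\Phi(z).\tag{1}$$

*If instead every $y_i(0,\cdot)$ is non-decreasing, the same holds with the inequality reversed.*

The function $\Phi$ depends on unobserved outcomes, but we never need to compute it. By (1), the Fisher $p$-value is at least the $p$-value obtained by ranking $\Phi(Z^{\rm obs})$, and the latter is uniform.

## 4 Methodology under Arbitrary Designs

### 4.1 Testing the full monotone hypothesis

**Algorithm 1 (Test for $H_0$ without splitting).**

1. Draw $\mathcal C$ and form a trend statistic $t$ on $\mathcal U$.
2. For $Z'\sim P_{\mathcal C}$, let $D=t(Z',Y^{\rm obs})-t(Z^{\rm obs},Y^{\rm obs})$.
3. Draw $\tau\sim{\rm Unif}(0,1)$ and output ${\rm pval}=P_{\mathcal C}(D>0)+\tau P_{\mathcal C}(D=0)$.

**Theorem 1.** *For any design, exposure maps and trend statistic, the following hold.*

*(a) Under $H_0$, $\ \mathbb P({\rm pval}\le\alpha\mid\mathcal C)\le\alpha$.*

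*(b) This probability equals $\alpha$ under $\widetilde H_0$, and is at least $\alpha$ if every $y_i(0,\cdot)$ is non-decreasing.*

*(c) Part (a) also holds with $\tau=1$, and for the Monte Carlo $p$-value*

$$\frac1{M+1}\Big(1+\sum_{j=1}^M\mathbf 1\{t(Z^{(j)},Y^{\rm obs})\ge t(Z^{\rm obs},Y^{\rm obs})\}\Big),$$

*whenever $Z^{\rm obs},Z^{(1)},\dots,Z^{(M)}$ are exchangeable given $\mathcal C$.*

The choice of statistic matters. In particular, some familiar multi-level versions of the difference in means and of rank sums are invalid.

**Proposition 1.** *In each case below, and for every $m\ge1$, there is an experiment with count exposures and $m$ blocks of focal units in which $H_0$ holds but ${\rm pval}\le2^{-m}$ with probability one.*

*(a) The statistic is $\sum_i g(w_i(z),x_i)$, for any given score $g$ without increasing differences.*

*(b) $K=3$, and the statistic is the sum over blocks of the least-squares slope, Spearman correlation or Kendall correlation of outcome with exposure.*

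**Remark 1 (Confidence bounds).** Run Algorithm 1 on the outcomes $Y_i^{\rm obs}-\theta w_i(Z^{\rm obs})$. The infimum of the values $\theta$ that are not rejected is a $1-\alpha$ lower confidence bound for $\max_{i,k}\{y_i(0,k+1)-y_i(0,k)\}$, because the adjusted schedule satisfies $H_0$ at that value.

### 4.2 Most powerful tests

Let $Q$ be a distribution over schedules, independent of the assignment and of all auxiliary draws. Call $Q$ a *monotone likelihood ratio alternative* if:

- the units are independent under $Q$;
- $y_i(0,w)$ has a density $f_i(\cdot\mid w):\mathbb R\to(0,\infty)$ with respect to a $\sigma$-finite measure $\nu_i$;
- each ratio $f_i(x\mid k+1)/f_i(x\mid k)$ is non-decreasing in $x$.

Examples are Gaussian, Poisson, Bernoulli and gamma models whose natural parameter increases with exposure. They include the control outcomes in the first simulation model of Huang et al. (2025), with a positive spillover parameter.

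**Theorem 2.** *Let $Q$ be a monotone likelihood ratio alternative, and run Algorithm 1 with $g_i(w,x)=\log f_i(x\mid w)$. The resulting test is valid for $H_0$. Moreover,*

$$\mathbb P_Q({\rm pval}\le\alpha)\ \ge\ \mathbb E_Q\,\phi$$

*for every test $\phi(Z^{\rm obs},Y^{\rm obs}_{\mathcal U},\mathcal C)$ that is valid for $\widetilde H_0$ conditionally on $\mathcal C$.*

Against these alternatives, then, enlarging the null from $\widetilde H_0$ to $H_0$ costs no power at any sample size.

**Remark 2 (Comparison with previous literature).** In Example 1, the competitors in Theorem 2 are all valid tests based on the ineligible units' outcomes. They include the module, biclique and doubled pairwise tests applied to those units, with any statistics and any valid combination rule. When every unit can be treated, the test of Liu et al. (2026) needs no focal set, and Theorem 2 does not compare it with ours.

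The proof of Theorem 1(a) uses only (1). With two attainable levels, the exposure-monotone statistics of Huang et al. (2025) satisfy (1) with $\Phi(z)=t(z,Y(z))$, so it covers those statistics too.

## 5 Methodology under Bernoulli Design: Local Violations and Power

A global trend can hide a rise that is confined to a few levels. We therefore apply Algorithm 1 to every window of levels, each time on the whole network.

In this section the network is $d$-regular with $d\ge1$, exposures are counts, and treatments are independent ${\rm Bernoulli}(1/2)$ variables. Let $\pi$ be the ${\rm Binomial}(d,1/2)$ mass function, $L=\log N$, and $\varepsilon=2N^{-3}$. For a window $I=\{k,\dots,k+h\}\subseteq\{0,\dots,d\}$ with $h\ge1$, define

$$\pi_I=\min_{w\in I}\pi(w),\qquad n_I=Nh\,\pi_I,\qquad \bar n_I=Nh\max_{w\in I}\pi(w).$$

For windows within $\sqrt d$ of $d/2$, both $n_I$ and $\bar n_I$ have the order of the expected number of units with exposure in $I$. Let ${\rm cl}_I(w)$ be the point of $I$ nearest to $w$.

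### 5.1 A multiscale test

**Algorithm 2 (Multiscale test for $H_0$).** Fix baselines $c_i$. For each window $I$ with $\pi_I\ge N^{-2}$:

1. Set $\bar r=h^2/(108L)$ if this is at least $8$, and $\bar r=1/2$ otherwise.
2. Place each unit in $R$ independently with probability $\rho=\bar r/d$. Let $\mathcal C=(R,Z^{\rm obs}_{R^c})$.
3. Let $\mathcal U=\{i\notin R: Z_i^{\rm obs}=0,\ P_{\mathcal C}(w_i(Z')\notin I)\le\varepsilon\}$.
4. Obtain ${\rm pval}_I$ from Algorithm 1 with $g_i(w,x)={\rm cl}_I(w)(x-c_i)$.

Output $p_{\rm MS}=\min\{1,d^2\min_I{\rm pval}_I\}$.

To study power, suppose that

$$y_i(0,w)=c_i+\xi_i+\mu_i(w),\qquad |\mu_i(w)|\le B.\tag{2}$$

The functions $\mu_i$ are fixed and otherwise arbitrary. The $\xi_i$ are independent of each other and of all other draws, with $\mathbb E e^{u\xi_i}\le e^{u^2\sigma^2/2}$ for all real $u$. The case $\sigma=0$ covers every fixed bounded schedule. Write $\bar\mu=N^{-1}\sum_i\mu_i$.

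**Theorem 3.** *Rejecting when $p_{\rm MS}\le\alpha$ is valid for $H_0$. There is also an absolute constant $C$ with the following property. Suppose (2) holds and, for some window $I$ and some $\delta>0$,*

$$\bar\mu(w+1)-\bar\mu(w)\ge\delta/h\quad(k\le w<k+h),\qquad n_I\delta^2\ge C(\sigma^2+dB^2)L^2 .$$

*Then $\mathbb P(p_{\rm MS}>\alpha)\le1/(\alpha N^2)$.*

The test does not need to know $I$, $\delta$, $\sigma$ or $B$. There is no condition on how neighborhoods overlap.

### 5.2 The cost of splitting

Call a test *split* if it fixes disjoint sets $F_0,\dots,F_{d-1}$ in advance, and uses the outcome of unit $i$ only when $i\in F_l$, $Z_i^{\rm obs}=0$ and $w_i(Z^{\rm obs})\in\{l,l+1\}$ for some $l$.

Algorithms 2 and 3 of Huang et al. (2025), as stated, are split. In one of their *uniform modules*, all focal units have the same neighborhood. If neighborhoods are distinct, such a module has one focal unit and $d+1$ members. Disjoint uniform modules then give $|F_l|\le N/(d+1)$.

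Define the *ramp alternative* on $I$ by (2), with $c_i=0$, $\xi_i\sim N(0,\sigma^2)$ for some $\sigma>0$, $y_i(1,\cdot)=0$, and

$$\mu_i(w)=\mu(w):=\delta\Big(\frac{w-k}{h}-\frac12\Big)\mathbf 1\{w\in I\}.$$

**Proposition 2.** *Against the ramp alternative, a test that is valid for $H_0$ has power at most*

$$\alpha+\frac{\delta}{4\sigma}\sqrt{\bar n_I/\kappa}.$$

*Here $\kappa=1$ for any test, $\kappa=h^3$ for a split test, and $\kappa=(d+1)h^2$ for a split test with all $|F_l|\le N/(d+1)$.*

For the ramp, $B=\delta/2$. So if $n_I\ge CdL^2$, Theorem 3 applies as soon as $n_I\delta^2\ge2C\sigma^2L^2$. For such windows within $\sqrt d$ of $d/2$, Algorithm 2 attains the smallest detectable $\delta$ up to a factor of order $L$. When also $h\asymp\sqrt d$ and $d=o(N/L^2)$, the comparison is as follows.

| Test | Order of the rise $\delta/\sigma$ |
|---|---|
| Any valid test | $1/\sqrt N$ is necessary |
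| Algorithm 2 | $\log N/\sqrt N$ is sufficient |
| Any split test | $d^{3/4}/\sqrt N$ is necessary |
| Uniform modules, distinct neighborhoods | $d/\sqrt N$ is necessary |

Systematic error in the baselines $c_i$ enters through $B$. If $B\asymp\sigma$, our guarantee weakens to $\sqrt{d/N}\log N$. This is still below both bounds for split tests when $d\gg\log^4N$.

## 6 Testing Diminishing Returns

Now treat the exposures as numerical values, and consider

$$H_0^{\rm c}:\quad y_i(0,w-1)-2y_i(0,w)+y_i(0,w+1)\le0\quad\text{for all } i\text{ and }0<w<K.$$

Changing the sign of the outcomes gives the convex null, whose rejection is evidence of diminishing returns.

### 6.1 An impossibility result

Call a schedule *affine* if $y_i(0,w)=a_i+b_iw$ for all $i$ and $w$. Every affine schedule satisfies $H_0^{\rm c}$.

**Theorem 4.** *Fix any design and exposure maps. Suppose that a test is either*

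*(i) exact for $\widetilde H_0$ and valid for all affine schedules, or*

*(ii) exact for all affine schedules with non-negative slopes.*

*Then it rejects with probability $\alpha$ under every schedule.*

A Fisher test of $\widetilde H_0$ with random tie-breaking is exact. By (i), whatever its statistic and conditioning, it is either invalid for $H_0^{\rm c}$ or has power identically $\alpha$. By (ii), there is no nontrivial unbiased test of concavity against convexity, even if responses are known to be non-decreasing.

### 6.2 A valid test

We keep validity for all real outcomes, and ask for exactness only on a prescribed interval, rescaled to $[0,1]$.

We need the focal exposures $W_i=w_i(Z^{\rm obs})$ to be independent given $\mathcal C$, each with a law symmetric about some $m_i$. This can be arranged for count exposures under any non-uniform Bernoulli design. Choose disjoint sets $F$ and $R$ such that each unit of $R$ has at most one neighbor in $F$, and condition on $Z^{\rm obs}_{R^c}$. The exposures in $F$ are then independent, with known mass functions $\pi_i$.

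Next choose centers $m_i\in\frac12\mathbb Z$ using only $Z^{\rm obs}_{R^c}$. Independently retain each untreated $i\in F$ with probability $\min\{1,\pi_i(2m_i-W_i)/\pi_i(W_i)\}$, and add the retained set to $\mathcal C$. The retained exposures remain independent, with symmetric laws proportional to $\min\{\pi_i(w),\pi_i(2m_i-w)\}$.

The test truncates outcomes differently at inner and outer exposures, using

$$\chi_0(x)=\max\{0,\min(x,1)\},\qquad\chi_1(x)=\max\{-1,\min(x,1)\}.$$

**Algorithm 3 (Test for $H_0^{\rm c}$).**

1. Given $\mathcal C$, choose radii $u_i\ge0$. Put $G_i=\mathbf 1\{|W_i-m_i|>u_i\}$ and $q_i=\mathbb P(G_i=1\mid\mathcal C)$. Keep in $\mathcal U$ only the units with $0<q_i<1$.
2. Draw independent signs $S_i\in\{-1,1\}$ with means $\chi_{G_i}(Y_i^{\rm obs})$.
3. Compute the $p$-value of Algorithm 1 for the statistic $\sum_{i\in\mathcal U}G_iS_i$, redrawing the $G_i$ as independent ${\rm Bernoulli}(q_i)$ variables.

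**Theorem 5.** *(a) Under $H_0^{\rm c}$, with no bound on the outcomes, $\mathbb P({\rm pval}\le\alpha\mid\mathcal C)\le\alpha$.*

*Suppose now that all control potential outcomes lie in $[0,1]$.*

*(b) The rejection probability equals $\alpha$ for affine schedules, and is at least $\alpha$ if every $y_i(0,\cdot)$ is convex.*

*(c) Let $\gamma_i=\mathbb E(Y_i^{\rm obs}\mid G_i=1,\mathcal C)-\mathbb E(Y_i^{\rm obs}\mid G_i=0,\mathcal C)$ and $\Gamma=\sum_{i\in\mathcal U}q_i(1-q_i)\gamma_i$. If $\Gamma>0$, then*

$$\mathbb P({\rm pval}>\alpha\mid\mathcal C)\le\alpha^{-1}\exp\{-\Gamma^2/(2|\mathcal U|)\}.$$

*(d) In the setting of Section 5 with $d\ge2$, one can choose $F$ and $R$ so that the power tends to one whenever all second differences are at least $\omega>0$ and $\omega^2N/d\to\infty$.*

## 7 Concluding Remarks

Monotone spillovers can be tested by one ordinary randomization test, provided the scores have increasing differences. Concavity can also be tested in finite samples, but only by giving up exactness at some no-spillover schedules.

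Our results are theoretical, and we report no simulations or re-analysis of data. Theorem 3 is proved for regular networks and fair coins, with a large constant that we have not optimized. Algorithm 3 needs conditionally independent exposures, and we do not claim that its power is optimal. Removing that independence requirement is a natural next problem.

# Supplementary Material

## A Proof of Results

### A.1 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\psi_{ij}(x)=g_i(j+1,x)-g_i(j,x)$, which is non-decreasing in $x$. Define

$$\Phi_i(k)=\sum_{j=0}^{k-1}\psi_{ij}\big(y_i(0,j)\big),\qquad\Phi(z)=\sum_{i\in\mathcal U}\Phi_i(w_i(z)).$$

Fix $i\in\mathcal U$, and put $k=w_i(z)$ and $l=w_i(z')$. Since $z_i=0$, we have $x:=Y_i(z)=y_i(0,k)$.

If $l\ge k$, we use $x\ge y_i(0,j)$ for $j\ge k$ to get

$$g_i(l,x)-g_i(k,x)=\sum_{j=k}^{l-1}\psi_{ij}(x)\ge\Phi_i(l)-\Phi_i(k).$$

If $l<k$, we use $x\le y_i(0,j)$ for $j<k$ to get

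$$g_i(l,x)-g_i(k,x)=-\sum_{j=l}^{k-1}\psi_{ij}(x)\ge\Phi_i(l)-\Phi_i(k).$$

Summing over $i$ gives (1). For a non-decreasing schedule, both inequalities reverse. ∎

*Proof of Theorem 1.* Condition on $\mathcal C$. Then $Z^{\rm obs}\sim P_{\mathcal C}$ and $\Phi$ is a fixed function. By the randomized probability integral transform,

$$p^*=P_{\mathcal C}\{\Phi(Z')>\Phi(Z^{\rm obs})\}+\tau P_{\mathcal C}\{\Phi(Z')=\Phi(Z^{\rm obs})\}$$

is uniform on $[0,1]$.

The map $x\mapsto\mathbf 1\{x>0\}+\tau\mathbf 1\{x=0\}$ is non-decreasing. Lemma 1 therefore gives ${\rm pval}\ge p^*$ under $H_0$, and ${\rm pval}\le p^*$ for non-decreasing schedules. Both cases apply under $\widetilde H_0$. This proves (a) and (b).

Taking $\tau=1$ can only increase the $p$-value. By (1), the Monte Carlo $p$-value is at least

$$\frac{1+\sum_{j}\mathbf 1\{\Phi(Z^{(j)})\ge\Phi(Z^{\rm obs})\}}{M+1}.$$

By exchangeability, this is at most $\alpha$ with probability at most $\alpha$. ∎

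### A.2 Proof of Proposition 1

Take $m$ blocks, each with two never-treated focal units, and give each focal unit $K$ neighbors of its own. Independently in each block, the design chooses between two assignments with equal probability. It suffices to show that, with outcomes held at their observed values, switching a block to its other assignment strictly lowers its contribution. The observed assignment is then the unique maximizer among $2^m$ equally likely ones.

(a) There are $k$ and $x<x'$ with

$$g(k+1,x)-g(k,x)>g(k+1,x')-g(k,x').$$

Let the two exposure patterns be $(k,k+1)$ and $(k+1,k)$. Let $y_i(0,w)=x'$ for $w\le k$, and $y_i(0,w)=x$ otherwise. The observed contribution is $g(k,x')+g(k+1,x)$. It exceeds the switched contribution $g(k+1,x')+g(k,x)$.

(b) Let the patterns be $(1,0)$ and $(2,3)$. The second unit always has outcome $0$. The first has outcome $1$ for $w\le1$ and $-1$ for $w\ge2$. Each of the three statistics equals $1$ at the observed pattern and $-1$ at the other. ∎

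### A.3 Proof of Theorem 2

The scores $\log f_i$ have increasing differences, so validity follows from Theorem 1.

Fix $\mathcal C$, and let $\phi^*(z,x)$ be the probability over $\tau$ that Algorithm 1 rejects at data $(z,x)$, where $x\in\mathbb R^{\mathcal U}$. By construction, $\sum_zP_{\mathcal C}(z)\phi^*(z,x)=\alpha$. There is also a threshold $c(x)$ such that, on the support of $P_{\mathcal C}$, $\phi^*=1$ when $t(z,x)>c(x)$ and $\phi^*=0$ when $t(z,x)<c(x)$.

Applying the validity of $\phi$ to a no-spillover schedule with $y_i(0,\cdot)\equiv x_i$ on $\mathcal U$ gives $\sum_zP_{\mathcal C}(z)\phi(z,x,\mathcal C)\le\alpha$. Hence

$$\sum_zP_{\mathcal C}(z)(\phi^*-\phi)e^{t(z,x)}\ \ge\ e^{c(x)}\sum_zP_{\mathcal C}(z)(\phi^*-\phi)\ \ge\ 0 .$$

Under $Q$, the conditional joint density of $(Z^{\rm obs},Y^{\rm obs}_{\mathcal U})$ is $P_{\mathcal C}(z)e^{t(z,x)}$. Integrate the display against $\bigotimes_{i\in\mathcal U}\nu_i$ and average over $\mathcal C$. ∎

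### A.4 Proof of Theorem 3

Hoeffding's inequality gives $\pi(w)\le e^{-2(w-d/2)^2/d}$. Every window used thus has $h^2\le4dL$, so $\rho\le1/2$ and the algorithm is well defined. There are at most $d^2$ windows, so validity follows from Theorem 1 and a union bound.

For power, take $C=2^{27}$. Put $s=\delta/h$ and $\Sigma=\sigma^2+(d+1)B^2$. Since $\delta\le2B$, the hypothesis implies $N\ge n_I\ge CL^2/4\ge8$. In particular $\pi_I\ge1/(Nh)\ge N^{-2}$, so the window $I$ is used.

Write $Z=Z^{\rm obs}$, and let $\widetilde Z$ be an independent copy. Let $Z'$ agree with $\widetilde Z$ on $R$ and with $Z$ elsewhere. Define

$$W_i=w_i(Z),\qquad W_i'=w_i(Z'),\qquad\eta_i=\mathbf 1\{i\in\mathcal U\}\big({\rm cl}_I(W_i)-{\rm cl}_I(W_i')\big).$$

By regularity, the law of $(\mathbf 1\{i\in\mathcal U\},W_i,W_i')$ does not depend on $i$. It is also symmetric in $W_i$ and $W_i'$. Let $v=\mathbb E\eta_i^2$ and $r_i=|\mathcal N_i\cap R|$.

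**1. The exposures vary enough.** We claim that $v\ge h^3\pi_I/(2^{16}L)$.

Suppose first that $h^2<864L$, so that $\rho=1/(2d)$. The event $\{i\notin R,\ Z_i=0,\ r_i=1\}$ has probability $(1-\rho)^d/4\ge1/8$. Given this event, the number of treated neighbors outside $R$ equals $b$ with probability

$$\binom{d-1}{b}2^{-(d-1)}=\frac{2(d-b)}{d}\pi(b)=\frac{2(b+1)}{d}\pi(b+1).$$

For $k\le b<k+h$ this is at least $\pi_I$, since $\max(d-b,b+1)\ge d/2$. For these $b$ the unit is focal, and $\eta_i^2=1$ with probability $1/2$. So $v\ge h\pi_I/16$, which implies the claim.

Suppose next that $h^2\ge864L$, so that $\bar r\ge8$ and $h\ge12$. By Chebyshev's inequality, $E_1=\{\bar r/2\le r_i\le2\bar r\}$ has probability at least $1/2$. Let $m_i=\mathbb E(W_i\mid\mathcal C)$. On $E_1$, Hoeffding's inequality gives

$$\mathbb P(|W_i-m_i|>h/6\mid\mathcal C)\le2e^{-h^2/(36\bar r)}=\varepsilon.\tag{3}$$

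Let $E_2=E_1\cap\{k+h/6\le m_i\le k+5h/6\}$. The interval $[k+h/3,k+2h/3]$ contains at least $h/4$ integers, and $W_i$ is independent of $r_i$. Using (3) and $\varepsilon\le\pi_I/4$, we obtain

$$\mathbb P(E_2)\ge h\pi_I/8-\varepsilon\ge h\pi_I/16 .$$

The event $\{i\notin R,\ Z_i=0\}$ is independent of $E_2$ and has probability at least $1/4$. On the intersection, (3) shows that $i$ is focal, and

$$\mathbb E(\eta_i^2\mid\mathcal C)\ge\mathbb E\{(W_i-W_i')^2\mid\mathcal C\}-2\varepsilon d^2\ge r_i/2-1/2\ge\bar r/8.$$

Hence $v\ge h\pi_I\bar r/512$, which again implies the claim.

The claim, the hypothesis and $\Sigma\le2(\sigma^2+dB^2)$ together give

$$Nvs^2\ge n_I\delta^2/(2^{16}L)\ge1024\,\Sigma L.\tag{4}$$

**2. The mean is positive.** By the common law and its symmetry,

$$\sum_i\mathbb E[\eta_i\mu_i(W_i)]=\frac N2\,\mathbb E\big[\eta_1\{\bar\mu(W_1)-\bar\mu(W_1')\}\big].$$

The integrand is at least $s\eta_1^2$ unless unit 1 is focal and one of $W_1,W_1'$ lies outside $I$. That event has probability at most $2\varepsilon$, and on it the shortfall is at most $2Bh+sh^2\le4Bh$. The sum is therefore at least $N(sv/2-4Bh\varepsilon)$.

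By (4) and $s\le2B/h$, we have $sv\ge B^2/(Ns)\ge Bh/(2N)$. Since $\varepsilon\le1/(32N)$, it follows that

$$\sum_i\mathbb E[\eta_i\mu_i(W_i)]\ge Nsv/4.\tag{5}$$

**3. Concentration.** We use the following inequality of Finner (1992). If $X_1,\dots,X_N$ are non-negative functions of independent variables, and each variable enters at most $q$ of them, then $\mathbb E\prod_iX_i\le\prod_i(\mathbb EX_i^q)^{1/q}$.

Let $\Delta=\sum_i\eta_i\{\xi_i+\mu_i(W_i)\}$ be the observed statistic minus the redrawn one, and let $\lambda=s/(32\Sigma)$. Integrating out the $\xi_i$ gives

$$\mathbb E\,{\rm pval}_I\le\mathbb P(\Delta\le0)\le\mathbb Ee^{-\lambda\Delta}\le\mathbb Ee^{\sum_iV_i},\qquad V_i=-\lambda\eta_i\mu_i(W_i)+\tfrac12\lambda^2\sigma^2\eta_i^2 .$$

Since $\lambda\sigma^2h\le\delta/32\le B$, we have $|V_i|\le2\lambda B|\eta_i|$. It follows that $(d+1)|V_i|\le1$.

Each $V_i$ is a function of the independent triples $(\mathbf 1\{j\in R\},Z_j,\widetilde Z_j)$ with $j\in\mathcal N_i\cup\{i\}$. Each triple enters at most $d+1$ of the $V_i$. Apply Finner's inequality, the bound $e^x\le1+x+x^2$ for $|x|\le1$, and then (5) and (4):

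$$\log\mathbb Ee^{\sum_iV_i}\le\sum_i\{\mathbb EV_i+(d+1)\mathbb EV_i^2\}\le Nv\Big(-\frac{\lambda s}4+4\lambda^2\Sigma\Big)=-\frac{Nvs^2}{256\,\Sigma}\le-4L .$$

By Markov's inequality, $\mathbb P(p_{\rm MS}>\alpha)\le d^2N^{-4}/\alpha\le1/(\alpha N^2)$. ∎

### A.5 Proof of Proposition 2

We compare the ramp with schedules $y_i(0,w)=\xi_i+\mu_i^0(w)$ and $y_i(1,\cdot)=0$, where each $\mu_i^0$ is non-increasing. These satisfy $H_0$ for every $\xi$.

Let ${\rm KL}$ be the Kullback–Leibler divergence between the two laws of the assignment and the outcomes used by the test. By Pinsker's inequality, the power is at most $\alpha+\sqrt{{\rm KL}/2}$. Given the assignment, the control outcomes are independent Gaussians, so

$${\rm KL}=\frac1{2\sigma^2}\sum_i\mathbb E\big[\mathbf 1\{Z_i=0,\ i\text{ is used}\}\{\mu(W_i)-\mu_i^0(W_i)\}^2\big].$$

It suffices to show that ${\rm KL}\le\bar n_I\delta^2/(8\sigma^2\kappa)$. Write $\pi^*=\max_{w\in I}\pi(w)$.

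For a general test, regard every unit as used and take $\mu_i^0=0$. The bound follows from $|\mu|\le\delta/2$ and $\mathbb P(Z_i=0,W_i\in I)\le(h+1)\pi^*/2\le h\pi^*$.

For a split test, regard $i\in F_l$ as used exactly when $Z_i=0$ and $W_i\in\{l,l+1\}$. Set $\mu_i^0=0$ for units in no $F_l$. For $i\in F_l$ there are two cases.

- If $\{l,l+1\}\not\subseteq I$, then $\mu(l)\ge\mu(l+1)$. Choose a non-increasing $\mu_i^0$ that agrees with $\mu$ at both levels. The unit contributes nothing.
- If $\{l,l+1\}\subseteq I$, take $\mu_i^0\equiv\{\mu(l)+\mu(l+1)\}/2$. The unit is used with probability at most $\pi^*$, and the discrepancy is then $\delta/(2h)$.

Therefore

$${\rm KL}\le\frac{\pi^*\delta^2}{8\sigma^2h^2}\sum_{l=k}^{k+h-1}|F_l| .$$

The sum is at most $N$ in general, and at most $hN/(d+1)$ under the additional restriction. ∎

### A.6 Proof of Theorem 4

Part (b) of the next lemma uses the classical differencing argument from the proof of the Darmois–Skitovich theorem (see Kagan et al., 1973).

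**Lemma 2.** *Let $J_0,\dots,J_K:\mathbb R\to\mathbb R$ be bounded, and let $\Lambda(a,b)=\sum_{w=0}^KJ_w(a+bw)$.*

*(a) If $\Lambda(a,0)=\alpha$ and $\Lambda(a,b)\le\alpha$ for all $a,b$, then $\Lambda\equiv\alpha$.*

*(b) If $\Lambda(a,b)=\alpha$ for all $a$ and all $b\ge0$, then each $J_w$ is constant.*

*Proof.* (a) Fix $a$ and $b$. For $n\in\mathbb Z$, set

$$A(n)=\sum_{w=1}^K\sum_{|j|<w}(w-|j|)\,J_w\big(a+(n+j)b\big).$$

The second difference of $j\mapsto(w-|j|)_+$ is $1$ at $\pm w$, $-2$ at $0$, and zero elsewhere. Hence

$$A(n+1)-2A(n)+A(n-1)=\Lambda(a+nb,b)+\Lambda(a+nb,-b)-2\alpha\le0.$$

A bounded concave sequence on $\mathbb Z$ is constant, so equality holds. Taking $n=0$ and using $\Lambda\le\alpha$ gives $\Lambda(a,b)=\alpha$.

(b) Fix a level $w$ and reals $x,u$. For $l\ne w$, let $T_l$ be the forward difference operator in $(a,b)$ along the vector $\frac{u}{w-l}(-l,1)$. It annihilates $J_l(a+bl)$, and acts on $J_w(a+bw)$ as a difference with step $u$.

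These $K$ operators commute. Apply all of them to $\Lambda$ at the point $(x-bw,b)$ with $b=K|u|$, so that only non-negative slopes occur. We find that the $K$th difference of $J_w$ with step $u$ vanishes at $x$.

Since $x$ is arbitrary, $n\mapsto J_w(x+nu)$ is a polynomial on $\mathbb Z$. It is bounded and hence constant, so $J_w(x+u)=J_w(x)$. ∎

*Proof of Theorem 4.* Fix the treated outcomes, and let $\beta=\sum_zP(z)\phi(z,Y(z))$ be the rejection probability. Fix also the control outcomes of all units except $i$. Grouping assignments by $(z_i,w_i(z))$ gives

$$\beta=\sum_{w=0}^KJ_w\big(y_i(0,w)\big)$$

for bounded functions $J_w$. The terms with $z_i=1$ are constant and are absorbed into $J_0$.

Assume (i). We show by induction on $m$ that $\beta=\alpha$ when the first $m$ responses are affine and the rest are constant. The case $m=0$ is exactness, and the induction step is Lemma 2(a) applied to unit $m+1$. Taking $m=N$ gives (ii).

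Assume (ii). We show by induction that $\beta=\alpha$ when the first $m$ responses are arbitrary and the rest are affine with non-negative slopes. The case $m=0$ is (ii). For the induction step, Lemma 2(b) shows that $\beta$ does not depend on the response of unit $m+1$. Taking $m=N$ completes the proof. ∎

### A.7 Proof of Theorem 5

Condition on $\mathcal C$, and let $\theta_i(g)=\mathbb E\{\chi_g(Y_i^{\rm obs})\mid G_i=g\}$ for $g\in\{0,1\}$. The pairs $(G_i,S_i)$ are independent across $i$, with $\mathbb E(S_i\mid G_i)=\theta_i(G_i)$.

Let $\zeta_i$ be independent uniform variables, independent of the $G_i$, and define

$$s_i(g)=2\cdot\mathbf 1\{\zeta_i\le(1+\theta_i(g))/2\}-1 .$$

Then $(G_i,S_i)_i$ has the same law as $(G_i,s_i(G_i))_i$. Given the $\zeta_i$, the latter is an experiment with exposures $G_i$, a fixed schedule $s_i$, and the score $(w,x)\mapsto wx$. By Theorem 1, the rejection probability is at most $\alpha$ if $\theta_i(1)\le\theta_i(0)$ for all $i$. It is at least $\alpha$ if the reverse inequalities all hold.

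(a) Let $y=y_i(0,\cdot)$ be concave and write $m=m_i$. Take $0\le r<r'$ such that $m\pm r$ and $m\pm r'$ lie in $\mathcal W$. We claim that

$$\chi_1(y(m-r'))+\chi_1(y(m+r'))\le\chi_0(y(m-r))+\chi_0(y(m+r)).\tag{6}$$

If either of $y(m\pm r')$ is below $-1$, the left side is at most $0$ and the right side is at least $0$.

Otherwise the left side equals $\tilde y(m-r')+\tilde y(m+r')$, where $\tilde y=\min(y,1)$ is concave. This is at most $\tilde y(m-r)+\tilde y(m+r)$, and $\tilde y\le\chi_0(y)$. So (6) holds.

Because $W_i$ is symmetric about $m$, averaging (6) over the inner and outer radii gives $\theta_i(1)\le\theta_i(0)$.

(b) Both $\chi_0$ and $\chi_1$ are the identity on $[0,1]$. So (6) is an equality for affine responses and reverses for convex ones.

(c) Let $G_i'$ be the redrawn labels. The variables $(G_i-G_i')S_i$ are independent, lie in $[-1,1]$, and have means $q_i(1-q_i)\gamma_i$. Hoeffding's inequality gives

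$$\mathbb E\,{\rm pval}\le\mathbb P\Big(\sum_i(G_i-G_i')S_i\le0\Big)\le e^{-\Gamma^2/(2|\mathcal U|)},$$

and Markov's inequality gives the stated bound.

(d) Designate two neighbors of each unit, and sample units independently with probability $1/(4d)$. Keep a sampled unit if its two designated neighbors, and all of their other neighbors, are unsampled. This involves at most $2d$ other units, so a sampled unit is kept with probability at least $1/2$. Some realization therefore keeps a set $F$ with $|F|\ge N/(8d)$.

Let $R$ consist of the designated neighbors of the units in $F$. Each unit of $F$ has exactly two neighbors in $R$, and shares neither with another unit of $F$. Its conditional exposure law is already symmetric, so no thinning is needed.

With $u_i=0$ we have $q_i=1/2$ and $\gamma_i\ge\omega/2$. Part (c) then bounds the conditional type II error by $\alpha^{-1}\exp(-|\mathcal U|\omega^2/128)$. Since $|\mathcal U|\sim{\rm Binomial}(|F|,1/2)$ and $\omega\le2$, the expectation of this bound tends to zero when $\omega^2N/d\to\infty$. ∎
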